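# A Direct Proof of the Unimodal Distributionally Robust Bound on the Interference Violation Probability

Claude

*Autonomous unpublished manuscript*

**Abstract** – In this paper, we revisit the bound that underlies the robust relay beamforming method of Gong, Wu, So, and Huang. It controls the probability that a positive semidefinite quadratic form in a random channel reaches a positive threshold, given that the channel is $\alpha$-unimodal about the origin and has known first- and second-order moments. The existing proof rests on the Choquet representation of unimodal distributions. We give a short, self-contained proof that needs no representation theorem. Subtracting the channel distribution from a weighted dilation of itself produces a probability measure, and the bound follows from its moments, Hölder's inequality, and a limit of matrices. The proof covers every real $\alpha>0$ and both real and complex channels, with no density or independence assumption. For completeness, we also give a semidefinite form of the bound for integer $\alpha$. We further show that, whenever the bounding problem is feasible, its value is nondecreasing in $\alpha$ and is exact if singular distributions are admitted.

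**Index Terms** – Distributional uncertainty, unimodality, Gauss inequality, semidefinite programming

## I. INTRODUCTION

Device-to-device (D2D) relays that share spectrum with a cellular system must limit the interference they cause, although their channels to the cellular users are poorly known. Gong, Wu, So, and Huang [1] addressed this problem with the *unimodal distributionally robust (UDR) model*, which prescribes only the first two moments of the channel and a unimodality parameter $\alpha$. Their central result [1, Proposition 5] bounds the worst-case interference violation probability by the value of a finite-dimensional optimization problem. Their beamforming algorithms rely on this bound to certify feasibility.

Earlier work on such bounds falls into three groups. The *moment approach* of Vandenberghe, Boyd, and Comanor [2] yields sharp Chebyshev bounds for sets described by quadratic inequalities, but does not use unimodality. The *mixture approach* starts from the theorem of Olshen and Savage [3], extending that of Khinchine, that every $\alpha$-unimodal distribution is a mixture of distributions supported on line segments; see also [4]. Van Parys, Goulart, and Kuhn [5] used it to obtain exact semidefinite programs (SDPs) for polytopes. It was developed further in [6] and applied in [7] to ellipsoids centered at a common mean and mode. The proof in [1] belongs to this group. The *direct approach* of Bedin [8] avoids Choquet theory by majorizing the radial distribution function. It treats the star-unimodal case, where $\alpha$ equals the dimension, and uses only the second moment about the mode. It therefore does not give the bound of [1], which allows any $\alpha$ and also exploits the mean.

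The contributions of this paper are as follows:

1) *A proof from the definition:* We prove the bound of [1] in full. The representation theorem, its extension to complex channels, and the reformulation over mixing distributions are replaced by one explicit formula. No duality theory is used.

2) *Short proofs of the companion results:* We give an SDP form of the bound for integer $\alpha\ge1$. When the bounding problem is feasible, we show that its value is exact over all $\alpha$-unimodal distributions with the given moments, singular ones included, and hence nondecreasing in $\alpha$. These results use known techniques and are not needed for item 1.

Section II describes the model, Section III states the results and compares the proofs, and Section IV concludes. All proofs are given in the Appendix.

## II. PROBLEM SETUP AND PRELIMINARIES

### A. Interference Model

Suppose that $N$ relays with source-relay channels $h_n$ apply the beamforming weights $w_n$. In the model of [1], a cellular user with channel $\mathbf z$ receives the interference $\mathbf z^H\mathbf\Lambda\mathbf z$, where $\mathbf\Lambda$ is diagonal with entries $|w_n|^2(1+|h_n|^2)$. A violation occurs when the interference reaches a threshold $\bar\phi>0$.

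In what follows, $\mathbf z$ takes values in $\mathbb F^N$ with $\mathbb F\in\{\mathbb R,\mathbb C\}$, and $\mathbf\Lambda\succeq\mathbf 0$ is an arbitrary positive semidefinite matrix over $\mathbb F$. We write $a_+=\max\{a,0\}$.

### B. Characterizing Unimodality

**Definition 1 ($\alpha$-Unimodality [3]):** *Let $\mathbb P$ be the distribution of $\mathbf z$ and $\mathbb P_t$ that of $t\mathbf z$. For $\alpha>0$, we call $\mathbb P$ $\alpha$-unimodal about $\mathbf 0$ if, as measures,*

$$t^\alpha\,\mathbb P_t\ \ge\ \mathbb P\qquad\text{for all } t>1. \tag{1}$$

This includes the distributions considered in [1]. There, $\mathbf z$ has a density $f$ such that $t^{d-\alpha}f(t\mathbf x)$ is non-increasing in $t>0$, where $d=N$ for real channels and $d=2N$ for complex ones. The density of $t^\alpha\mathbb P_t$ is then $t^{\alpha-d}f(\mathbf x/t)$, which is at least $f(\mathbf x)$ for $t>1$.

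Let $\mathcal P^\alpha(\mathbf u,\mathbf S)$ be the set of distributions that satisfy (1) and have the finite moments $\mathbb E[\mathbf z]=\mathbf u$ and $\mathbb E[\mathbf z\mathbf z^H]=\mathbf S$. The worst-case interference violation probability is

$$B^\alpha\triangleq\sup_{\mathbb P\in\mathcal P^\alpha(\mathbf u,\mathbf S)}\mathbb P\big(\mathbf z^H\mathbf\Lambda\mathbf z\ge\bar\phi\big). \tag{2}$$

## III. BOUNDING THE INTERFERENCE VIOLATION PROBABILITY: FORMULATIONS AND PROPERTIES

### A. The Upper Bound

Define the rescaled moment matrix

$$\mathbf\Sigma_\alpha\triangleq\begin{bmatrix}\frac{\alpha+2}{\alpha}\mathbf S&\frac{\alpha+1}{\alpha}\mathbf u\\[2pt] \frac{\alpha+1}{\alpha}\mathbf u^H&1\end{bmatrix},$$

and let $V^\alpha$ be the optimal value of the following problem, which is [1, problem (14)]:

$$\max_{\mathbf Y,\,\mathbf y,\,\lambda,\ \tau\ge0}\quad\lambda-\tau \tag{3a}$$

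$$\text{s.t.}\quad\mathbf 0\preceq\mathbf Z\triangleq\begin{bmatrix}\mathbf Y&\mathbf y\\ \mathbf y^H&\lambda\end{bmatrix}\preceq\mathbf\Sigma_\alpha, \tag{3b}$$

$$\tau^2\big(\mathrm{Tr}(\mathbf\Lambda\mathbf Y)\big)^\alpha\ge\lambda^{\alpha+2}\bar\phi^{\alpha}. \tag{3c}$$

The main result is the following.

**Proposition 1 ([1, Proposition 5]):** *Let $\alpha>0$ be real, $\mathbf\Lambda\succeq\mathbf 0$, and $\bar\phi>0$. For every $\mathbb P\in\mathcal P^\alpha(\mathbf u,\mathbf S)$, problem (3) has a feasible point with*

$$\lambda-\tau\ \ge\ \mathbb P\big(\mathbf z^H\mathbf\Lambda\mathbf z\ge\bar\phi\big).$$

*In particular, $B^\alpha\le V^\alpha$.*

The proof is given in Appendix A. For comparison, the argument in [1] has four steps:

1) It imports the representation theorem and extends it to complex channels with independent real and imaginary parts.
2) It rewrites (2) as a moment problem over the mixing distribution.
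3) It computes the violation probability of each distribution on a line segment.
4) It restricts the mixing distribution to the exterior of the ellipsoid and applies Jensen's inequality.

We keep the idea of the last step, including the choice of $\tau$, which is due to [1] and has its polyhedral precedent in [5]. The first three steps are unnecessary, because the last can be applied directly to $(t^\alpha\mathbb P_t-\mathbb P)/(t^\alpha-1)$. This is a probability measure by the very definition (1), and integrals against it are explicit expectations in $\mathbf z$.

The measure is a difference quotient of $t^\alpha\mathbb P_t$, and differentiation is the classical way to recover the mixing distribution; cf. [3], [4]. The simplification comes from never taking that derivative. The required lower bound on $\lambda-\tau$ already holds for each $t>1$, with no error term. Thus only one matrix and one scalar have to pass to the limit, and no convergence of measures is needed.

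### B. Semidefinite Form and Exactness

For integer $\alpha$, the standard representation of a geometric mean [9] turns (3) into an SDP. The next statement serves the same purpose as [1, Proposition 6] and also covers $\alpha=1$.

**Proposition 2:** *Let $\alpha\ge1$ be an integer and $L\ge\alpha+2$ a power of two. Let $v_L,\ldots,v_{2L-1}$ consist of two copies of $\tau$, $\alpha$ copies of $\mathrm{Tr}(\mathbf\Lambda\mathbf Y)/\bar\phi$, and $L-\alpha-2$ copies of $\lambda$. Given (3b) and $\tau\ge0$, constraint (3c) holds if and only if there are real $v_1,\ldots,v_{L-1}$ with*

$$v_1\ge\lambda,\qquad\begin{bmatrix}v_{2i}&v_i\\ v_i&v_{2i+1}\end{bmatrix}\succeq\mathbf 0\quad\text{for } i=1,\ldots,L-1. \tag{4}$$

The proof is given in Appendix B.

Next, we consider the monotonicity in $\alpha$ asserted in [1, Proposition 7]. Since both (3b) and (3c) depend on $\alpha$, we deduce it from the exactness of the bound.

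**Proposition 3:** *Let $\alpha>0$, $\mathbf\Lambda\succeq\mathbf 0$, and $\bar\phi>0$, and suppose that (3) is feasible. Then $B^\alpha=V^\alpha$, and $V^\alpha\le V^\beta$ for all $\beta\ge\alpha$.*

The proof is given in Appendix C. Exactness results of this kind appear in [5]–[7], and the idea of realizing given moments on a quadric comes from [2]. The equality $B^\alpha=V^\alpha$ refers to the full class of Definition 1. We do not claim it for the subclasses with continuous densities or with independent real and imaginary parts. The upper bound in Proposition 1 applies to both.

## IV. CONCLUSION

We proved the UDR bound of [1] directly from the definition of $\alpha$-unimodality. A single difference quotient supplies the rescaled moments, the power constraint, and the objective value of the bounding problem. As a result, the bound needs no mixture representation, and one argument handles real and complex channels for every $\alpha>0$.

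## APPENDIX

In Appendices A and C, we divide $\mathbf\Lambda$ by $\bar\phi$ so that $\bar\phi=1$, and we write $q(\mathbf x)=\mathbf x^H\mathbf\Lambda\mathbf x$.

### A. Proof of Proposition 1

Fix $t>1$. By (1),

$$\mu_t\triangleq\frac{t^\alpha\mathbb P_t-\mathbb P}{t^\alpha-1}$$

is a probability measure. Define

$$\mathbf Z_t=\begin{bmatrix}\mathbf Y_t&\mathbf y_t\\ \mathbf y_t^H&\lambda_t\end{bmatrix}=\int_{\{q>1\}}\begin{bmatrix}\mathbf x\mathbf x^H&\mathbf x\\ \mathbf x^H&1\end{bmatrix}d\mu_t,\qquad\tau_t=\int_{\{q>1\}}q^{-\alpha/2}\,d\mu_t\in[0,1].$$

The matrix integrand is positive semidefinite, so comparison with its integral over the whole space gives

$$\mathbf 0\preceq\mathbf Z_t\preceq\begin{bmatrix}c_2\mathbf S&c_1\mathbf u\\ c_1\mathbf u^H&1\end{bmatrix},\qquad c_j=\frac{t^{\alpha+j}-1}{t^\alpha-1}. \tag{5}$$

Hölder's inequality gives

$$\lambda_t=\int_{\{q>1\}}\big(q^{-\alpha/2}\big)^{\frac{2}{\alpha+2}}\,q^{\frac{\alpha}{\alpha+2}}\,d\mu_t\ \le\ \tau_t^{\frac{2}{\alpha+2}}\big(\mathrm{Tr}(\mathbf\Lambda\mathbf Y_t)\big)^{\frac{\alpha}{\alpha+2}}. \tag{6}$$

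Put $a=q(\mathbf z)^{-\alpha/2}\in(0,\infty]$. Since $q(t\mathbf z)^{-\alpha/2}=t^{-\alpha}a$, the definition of $\mu_t$ gives

$$\lambda_t-\tau_t=\int\big(1-q^{-\alpha/2}\big)_+\,d\mu_t=\mathbb E\left[\frac{(t^\alpha-a)_+-(1-a)_+}{t^\alpha-1}\right]\ \ge\ \mathbb P\big(q(\mathbf z)\ge1\big), \tag{7}$$

because the fraction is nonnegative and equals $1$ when $a\le1$.

Now let $t\downarrow1$. Then $c_j\to(\alpha+j)/\alpha$, so $(\mathbf Z_t,\tau_t)$ stays bounded by (5) and converges along some sequence. In the limit, (5) becomes (3b), (6) becomes (3c), and (7) becomes the claimed inequality. ∎

### B. Proof of Proposition 2

The numbers $v_L,\ldots,v_{2L-1}$ are nonnegative. Let $G$ be their geometric mean. The matrix inequalities in (4) give $v_i\le\sqrt{v_{2i}v_{2i+1}}$, and iterating yields $v_1\le G$. Choosing $v_i=\sqrt{v_{2i}v_{2i+1}}$ for all $i<L$ satisfies them and gives $v_1=G$. Hence (4) is solvable exactly when $\lambda\le G$, that is, when

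$$\lambda^L\le\tau^2\big(\mathrm{Tr}(\mathbf\Lambda\mathbf Y)/\bar\phi\big)^\alpha\lambda^{L-\alpha-2}.$$

For $\lambda>0$ this is equivalent to (3c), and for $\lambda=0$ both inequalities hold. ∎

### C. Proof of Proposition 3

Let $(\mathbf Z,\tau)$ be feasible for (3), so that $0\le\lambda\le1$. We construct a member of $\mathcal P^\alpha(\mathbf u,\mathbf S)$ whose violation probability is at least $\lambda-\tau$. If $\lambda=0$, replace $\mathbf Z$ by $\mathbf 0$, and if $\lambda=1$, replace it by $\mathbf\Sigma_\alpha$. Neither replacement affects feasibility or the objective. Put $T=\mathrm{Tr}(\mathbf\Lambda\mathbf Y)$. By the moment matrix of a random vector $\mathbf x$ we mean $\mathbb E\begin{bmatrix}\mathbf x\mathbf x^H&\mathbf x\\ \mathbf x^H&1\end{bmatrix}$.

For $\lambda>0$, we first find $\mathbf x_1$ with moment matrix $\mathbf Z/\lambda$ on which $q$ is constant. Let $\mathbf m=\mathbf y/\lambda$ and $\mathbf C=\mathbf Y/\lambda-\mathbf m\mathbf m^H\succeq\mathbf 0$. Take an orthonormal eigenbasis $\{\mathbf e_j\}$ of $\mathbf C^{1/2}\mathbf\Lambda\mathbf C^{1/2}$, and set

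$$\mathbf r_j=\mathbf C^{1/2}\mathbf e_j,\qquad a_j=q(\mathbf r_j),\qquad b_j=\mathrm{Re}(\mathbf m^H\mathbf\Lambda\mathbf r_j).$$

Then $\sum_j\mathbf r_j\mathbf r_j^H=\mathbf C$, and $\mathbf r_i^H\mathbf\Lambda\mathbf r_j=0$ for $i\ne j$. The equation $a_j\theta^2+2b_j\theta=a_j$ has two real solutions with product $-1$. (If $a_j=0$, then $b_j=0$, and we take $\pm1$.) Let the $\theta_j$ be independent mean-zero random variables supported on these pairs. Each has variance $1$, the negative of the product of its two values. Thus $\mathbf x_1=\mathbf m+\sum_j\theta_j\mathbf r_j$ has moment matrix $\mathbf Z/\lambda$, and

$$q(\mathbf x_1)=q(\mathbf m)+\sum_j\big(a_j\theta_j^2+2b_j\theta_j\big)=q(\mathbf m)+\mathrm{Tr}(\mathbf\Lambda\mathbf C)=T/\lambda.$$

For $\lambda<1$, let $\mathbf x_0$ be a possibly degenerate Gaussian vector with moment matrix $(\mathbf\Sigma_\alpha-\mathbf Z)/(1-\lambda)$. Let $\mathbf x$ be the mixture of $\mathbf x_1$ and $\mathbf x_0$ with weights $\lambda$ and $1-\lambda$. Its moment matrix is $\mathbf\Sigma_\alpha$.

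Set $\mathbf z=U^{1/\alpha}\mathbf x$, where $U$ is uniform on $[0,1]$ and independent of $\mathbf x$. Since $\mathbb E[U^{j/\alpha}]=\alpha/(\alpha+j)$, the moments of $\mathbf z$ are $\mathbf u$ and $\mathbf S$. Condition (1) holds because, for every Borel set $A$,

$$t^\alpha\Pr(t\mathbf z\in A)=\int_0^{t^\alpha}\Pr\big(s^{1/\alpha}\mathbf x\in A\big)\,ds$$

is nondecreasing in $t$. If $\lambda>0$, then (3c) gives $T>0$ and

$$\Pr\big(q(\mathbf z)\ge1\big)\ \ge\ \lambda\Pr\big(U^{2/\alpha}\,T/\lambda\ge1\big)\ \ge\ \lambda-\lambda(\lambda/T)^{\alpha/2}\ \ge\ \lambda-\tau.$$

If $\lambda=0$, the inequality $\Pr(q(\mathbf z)\ge1)\ge\lambda-\tau$ is trivial. Hence $B^\alpha\ge V^\alpha$, and equality follows from Proposition 1.

Finally, (1) shows that $\mathcal P^\alpha(\mathbf u,\mathbf S)\subset\mathcal P^\beta(\mathbf u,\mathbf S)$ for $\beta\ge\alpha$. Therefore $V^\alpha=B^\alpha\le B^\beta\le V^\beta$. ∎
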